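# A Short Proof of the Sample Complexity Bound for the Data-Driven Linear Quadratic Gaussian Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Makdah and Pasqualetti estimate the Linear Quadratic Regulator (LQR), the Kalman filter, and the Linear Quadratic Gaussian (LQG) gain in closed form from $N$ noisy trajectories of length $T$. We give a short proof of their error bound for the LQG gain, together with the two bounds on which it rests. Each estimate is a least-squares fit, so it suffices to bound the residual that the true gain leaves on the data. A single event, on which one sample covariance is close to the identity, controls all the errors. The argument also shows that the sampling term is of order $\sqrt{T/N}$, even for unstable plants.

## I. Introduction

Let a plant with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$, and output $y(t)\in\mathbb R^p$ obey

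$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t).\tag{1}$$

For weights $Q_x\succeq0$ and $R_u\succ0$, LQG control minimizes

$$\lim_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}\big(x(t)^\top Q_xx(t)+u(t)^\top R_uu(t)\big).\tag{2}$$

We work under the usual hypotheses.

- **(A1)** The vectors $x(0)$, $w(t)$, $v(t)$, $t\ge0$, are independent centered Gaussians with covariances $\Sigma_0\succ0$, $Q_w\succeq0$, $R_v\succ0$.
- **(A2)** Controllability holds for $(A,B)$ and $(A,Q_w^{1/2})$, and observability for $(A,C)$ and $(A,Q_x^{1/2})$.

The optimal controller applies the LQR gain $K$ to the Kalman estimate. In steady state it can also be written as a static gain $K_{\rm LQG}$ on the last $n$ inputs and outputs. The main theorem of Al Makdah and Pasqualetti [1, Theorem 3.3] bounds the error of an estimate of $K_{\rm LQG}$ computed directly from data.

**Related work.** The estimators and the form of the bounds are due to [1], whose proof is the only one we know. Its longest part concerns the LQR gain. There the data are partitioned, a product of Gaussian matrices is bounded by a lemma from [2], and the map from data to trajectories is linearized. A Jacobian bound and a finite-horizon estimate are imported from Celi, Baggio, and Pasqualetti [3], [4]. Wedin's perturbation theorem [5] then transfers the error to the gain.

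The static LQG gain comes from [6], and its non-uniqueness for multi-input plants is noted in [7]. Our basic tool is the familiar least-squares identity

$$\Psi\Phi^\dagger-\Theta=(\Psi-\Theta\Phi)\Phi^\dagger\qquad(\Phi\text{ of full row rank}).\tag{3}$$

It is used in [2] and, for the Kalman filter, in [1]. Appendix C follows the latter reduction. Treating a linear combination of noisy experiments as a disturbed trajectory is also an established idea; see [8], [9]. Completion of squares and the innovations form are classical [10], [11].

**Contributions of the paper.** We apply (3) to all three estimates. This removes the data partition, the Gaussian product lemma, the linearization, both imported estimates, Wedin's theorem, and the union bounds. Beyond the textbook LQR and Kalman formulas, we cite only the convergence of the Riccati iteration and the singular value bound for a Gaussian matrix.

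The proof also accounts for two errors that [1] does not track. One is the Taylor remainder in its equation (22). The other arises in its Appendix D, where the static LQG relation is applied to data from the learned, time-varying controller. Finally, we make the dependence on $T$ explicit, a question left open in [1, footnote 2].

**Organization of the paper.** Section II describes the data and recalls standard facts. Section III states the theorems, Section IV concludes, and the Appendix contains the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\dagger$ for the Moore–Penrose inverse. A finite sequence is identified with the vector that stacks its terms. A *constant* may depend on the matrices in (1), (2), and (A1), and on $\Sigma_u$, $x_0$, and $K_{\rm LQG}$ below. It never depends on $t$, $T$, $N$, $\delta$, or the data. We write $a\lesssim b$ if $a$ is at most a constant times $b$.

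## II. Problem formulation and preliminary results

We observe $N$ independent experiments on (1). The columns of $U$ contain their inputs at times $0,\dots,T-1$. The columns of $X$ and $Y$ contain their states and outputs at times $0,\dots,T$. The *record* up to time $t$ is

$$z_t=(u(0),\dots,u(t-1),y(0),\dots,y(t)).$$

The matrices $X_t$ and $\Phi_t$ have the $N$ samples of $x(t)$ and $z_t$ as columns.

**Assumption 2.1 (Experimental inputs).** The inputs are i.i.d. $\mathcal N(0,\Sigma_u)$ with $\Sigma_u\succ0$, independent of the initial states and the noise. □

Fix $x_0\in\mathbb R^n$. Let $x^*(t)=(A+BK)^tx_0$ and $x_{\rm m}^*=[x^*(0)\ \cdots\ x^*(T-1)]$.

**Assumption 2.2 (Initial state).** The matrix $x_{\rm m}^*$ has full row rank. □

Both assumptions are made in [1], the second in its footnote 3. By Cayley–Hamilton, the first $n$ columns of $x^*_{\rm m}$ are then independent, so $1/\sigma_{\min}(x^*_{\rm m})\lesssim1$.

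We use the following two published results.

**Fact 2.3 (Riccati convergence [12]).** Let $(A,B)$ be controllable, $(A,Q^{1/2})$ observable, and $R\succ0$. From any positive semidefinite initial matrix, the iterates of

$$S\mapsto Q+A^\top SA-A^\top SB(R+B^\top SB)^{-1}B^\top SA$$

converge geometrically to the unique fixed point $S\succeq0$. For the gain $K=-(R+B^\top SB)^{-1}B^\top SA$, the matrix $A+BK$ has spectral radius less than one. □

**Fact 2.4 (Gaussian matrices [13, Corollary 5.35]).** Let $d\le N$ and $s\ge0$. With probability at least $1-2e^{-s^2/2}$, all singular values of a $d\times N$ matrix with i.i.d. $\mathcal N(0,1)$ entries lie within $\sqrt d+s$ of $\sqrt N$. □

*Finite-horizon LQR.* Let

$$J(x,u)=\sum_{t=0}^Tx(t)^\top Q_xx(t)+\sum_{t=0}^{T-1}u(t)^\top R_uu(t).$$

Run the Riccati iteration for $(A,B,Q_x,R_u)$ backward from $S_T=Q_x$. Set $D_t=R_u+B^\top S_{t+1}B$ and $K_t=-D_t^{-1}B^\top S_{t+1}A$. On every noise-free trajectory, completing squares gives

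$$J(x,u)=x(0)^\top S_0x(0)+\sum_{t=0}^{T-1}r(t)^\top D_tr(t),\qquad r(t)=u(t)-K_tx(t).\tag{4}$$

The optimal cost matrix $S_0$ is nondecreasing in $T$, and observability makes it positive definite for $T=n$. Hence $\|S_0^{-1}\|\lesssim1$ for $T\ge n$.

*Kalman filter.* Starting from $q(0)=0$, the filter is

$$\nu(t)=y(t)-Cq(t),\quad x_{\rm KF}(t)=q(t)+G_t\nu(t),\quad q(t+1)=Ax_{\rm KF}(t)+Bu(t).\tag{5}$$

Here $G_t=\Sigma_tC^\top(C\Sigma_tC^\top+R_v)^{-1}$, and the $\Sigma_t$ are the Riccati iterates for $(A^\top,C^\top,Q_w,R_v)$ from $\Sigma_0$. Write $G=\lim G_t$ and $x_{\rm KF}(t)=L_tz_t$.

In the experiments, the error $x(t)-L_tz_t$ is uncorrelated with $z_t$ and has covariance at most $\Sigma_t$. The innovations $\nu(t)$ are uncorrelated with each other and with the inputs, and each has covariance at least $R_v$ [11].

*Static LQG gain.* An *LQG record* $(u^*,y^*)$ is produced by the steady-state controller, that is, by (5) with $G$ in place of $G_t$ and $u^*=Kx_{\rm KF}$. The output sequence is arbitrary, since closed-loop outputs have full support when $R_v\succ0$. As in [1], [6], $K_{\rm LQG}$ is a matrix such that every LQG record satisfies, for all $t\ge0$,

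$$u^*(t+n)=K_{\rm LQG}\big(u^*(t),\dots,u^*(t+n-1),y^*(t+1),\dots,y^*(t+n)\big).\tag{6}$$

We call the stacked vector on the right a *window*. Such a gain exists by Cayley–Hamilton applied to the controller's state matrix $(I-GC)(A+BK)$.

## III. Error bounds for data-driven LQG control

There are constants $c>0$ and $\rho\in(0,1)$ for which the three theorems below hold. Throughout, let $\delta\in(0,1/2)$, $T\ge n$, and

$$N\ge c\big(T+\log(1/\delta)\big),\qquad \varepsilon=\sqrt{\frac{T+\log(1/\delta)}{N}},\qquad\gamma=\varepsilon+\rho^T.\tag{7}$$

All three conclusions hold on the same event.

**Theorem 3.1 (Data-driven LQR gain).** Let $H=[0\ \ I_{mT}]$ and

$$\bar U=\begin{bmatrix}X_0\\U\end{bmatrix},\qquad M=X\bar U^\dagger,\qquad P=M^\top(I_{T+1}\otimes Q_x)M+H^\top(I_T\otimes R_u)H,$$

$$\begin{bmatrix}u_{\rm v}\\x_{\rm v}\end{bmatrix}=\begin{bmatrix}H\\M\end{bmatrix}P^{-1/2}\big([I_n\ \ 0]P^{-1/2}\big)^\dagger x_0.\tag{8}$$

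Arrange the terms of $u_{\rm v}$ and $x_{\rm v}$ at times $0,\dots,T-1$ as the columns of $u_{\rm m}$ and $x_{\rm m}$. Put $K^{\rm D}=u_{\rm m}x_{\rm m}^\dagger$ and $\kappa=\|x_{\rm m}-x^*_{\rm m}\|/\sigma_{\min}(x^*_{\rm m})$. With probability at least $1-2\delta$, we have $P\succ0$, $\kappa\le c\gamma$, and, whenever $\kappa<1$,

$$\|K-K^{\rm D}\|\le\frac{c\,(\varepsilon+\rho^T)}{\sigma_{\min}(x^*_{\rm m})(1-\kappa)}.\qquad\square$$

The proof is in Appendix B. It reads the error in $M$ as a small disturbance acting on the true plant. In the coordinates $r$ of (4), the learned cost is then a small perturbation of a block-diagonal quadratic form.

**Theorem 3.2 (Data-driven Kalman filter).** Let $L^{\rm D}_t=X_t\Phi_t^\dagger$. With probability at least $1-2\delta$,

$$\max_{0\le t\le T}\|L_t-L_t^{\rm D}\|\le c\,\varepsilon.$$

In particular, $\|x_{\rm KF}(t)-L^{\rm D}_tz_t\|\le c\,\varepsilon\|z_t\|$ for every record and every $t\le T$. □

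The proof is in Appendix C. Together, the two estimates define the controller

$$u(t)=K^{\rm D}L^{\rm D}_tz_t,\qquad 0\le t\le T.\tag{9}$$

Run at least $n+nm+np$ new independent experiments with this controller. Let $Z$ have their records $z_T$ as columns. Let $\Pi$ select the last window of a record, namely $u(T-n),\dots,u(T-1)$ and $y(T-n+1),\dots,y(T)$, and put $Z_n=\Pi Z$.

**Theorem 3.3 (Data-driven LQG gain).** Let $c_4=ZZ_n^\dagger$ and $K^{\rm D}_{\rm LQG}=K^{\rm D}L^{\rm D}_Tc_4$. If $T\ge c$, then with probability at least $1-2\delta$ the bound

$$\|K_{\rm LQG}-K^{\rm D}_{\rm LQG}\|\le c\,\|c_4\|\left(\sqrt{\frac{T+\log(1/\delta)}{N}}+\rho^T\right)\tag{10}$$

holds in each of the following cases:

- **(a)** $K_{\rm LQG}$ is any solution of (6), and $Z_n^\dagger$ is a right inverse of $Z_n$.
- **(b)** $K_{\rm LQG}$ is the solution of (6) of least Frobenius norm, and $Z_n$ has any rank. □

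The proof is in Appendix D. Case (a) is the setting of [1], which defines $\dagger$ on wide matrices as the right pseudo-inverse and uses $Z_nZ_n^\dagger=I$. Case (b) is an addition. It shows in particular that no rank condition is needed when (6) determines the gain.

**Remark 1 (Comparison with the original bound).** Theorem 3.3 of [1] asserts the bound

$$\|c_4\|\left(\frac{c_5+c_6\rho^T}{\sqrt N}+c_7\rho^T\right)$$

for large $T$ and $N$, with probability at least $1-8\delta$. Inequality (10) gives this with $c_5=c\sqrt{T+\log(1/\delta)}$, $c_6=0$, and $c_7=c$. The expressions for these coefficients in [1] contain two unspecified quantities, $d_2$ and $d_6$, and dominate ours once those are large enough. The original $c_5$ also contains a factor of size at least $\|A^{T-1}\|$, which is absent here. □

**Remark 2 (The factor $\|c_4\|$).** As in [1], this factor is computed from the data and is not bounded a priori. If (6) has two solutions, applying case (a) to both shows that $\gamma\|c_4\|$ stays away from zero. In that situation the bound should not be read as a consistency statement. □

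## IV. Conclusion

The three finite-sample bounds of [1] follow from one covariance estimate, the stability of the optimal regulator and filter, and the identity (3). Because errors pass only through stable dynamics, the sampling term is of order $\sqrt{T/N}$ for every plant satisfying (A1) and (A2). An a priori bound on $\|c_4\|$ is a natural next step.

## Appendix

### A. Technical lemmas

**Lemma A.1 (Simultaneous regression).** Take $N$ independent samples of a centered Gaussian vector $g\in\mathbb R^d$, and suppose that

$$\eta:=\frac{\sqrt d+\sqrt{2\log(1/\delta)}}{\sqrt N}\le\frac12.$$

With probability at least $1-2\delta$, the following holds for all pairs $a,b$ of uncorrelated linear functions of $g$ with $\operatorname{Cov}(b)\succ0$. If $\mathbf a,\mathbf b$ are their sample matrices, then $\mathbf b$ has full row rank and

$$\|\mathbf a\mathbf b^\dagger\|\le8\eta\,\|\operatorname{Cov}(a)\|^{1/2}\,\|\operatorname{Cov}(b)^{-1}\|^{1/2}.$$

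*Proof.* After whitening, which can only lower $d$, we may take $g$ standard. Let $\Gamma$ be the sample mean of $gg^\top$. By Fact 2.4, with probability at least $1-2\delta$ its eigenvalues lie in $[(1-\eta)^2,(1+\eta)^2]$. Thus $\Gamma\succeq I/4$ and $\|\Gamma-(1+\eta^2)I\|\le2\eta$.

Write $a=Fg$ and $b=\operatorname{Cov}(b)^{1/2}Vg$, so that $VV^\top=I$ and $FV^\top=0$. Then $V\Gamma V^\top\succeq I/4$, which gives the rank, and

$$\mathbf a\mathbf b^\dagger=F\big(\Gamma-(1+\eta^2)I\big)V^\top(V\Gamma V^\top)^{-1}\operatorname{Cov}(b)^{-1/2}.$$

Taking norms proves the claim. ∎

Apply the lemma once, to the vector $g=(x(0),u,w,v)$ of one experiment. Its dimension is $\lesssim T$, so $\eta\lesssim\varepsilon$. **From now on we work on this event.** By enlarging $c$ in (7), we may assume that $\varepsilon$ is below any given positive constant.

**Lemma A.2 (Uniform stability).** There is a constant $\lambda\in(0,1)$ such that $\|K_t-K\|\lesssim\lambda^{T-t}$ and $\|G_t-G\|\lesssim\lambda^t$. Further, let $A_t$ be one of the sequences $A+BK$, $A+BK_t$, or $A(I-G_tC)$. On any initial segment of $\{0,\dots,T\}$, solutions of $s(t+1)=A_ts(t)+f(t)$ satisfy

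$$\|s(t)\|\lesssim\lambda^t\|s(0)\|+\sum_{k<t}\lambda^{t-k}\|f(k)\|,\qquad\|s\|\lesssim\|s(0)\|+\|f\|.\tag{11}$$

*Proof.* The gains are smooth functions of the Riccati iterates, so Fact 2.3 gives the first claim. It also lets us take $\lambda<1$ above the spectral radii of $A+BK$ and $A(I-GC)$. Let $\bar A$ be whichever of these matches $A_t$, and choose an induced norm with $|\bar A|\le\lambda$. A product of $j$ consecutive $A_t$ has norm at most

$$\prod\big(\lambda+|A_t-\bar A|\big)\le\lambda^j\exp\Big(\lambda^{-1}\sum_t|A_t-\bar A|\Big)\lesssim\lambda^j.$$

This proves the first bound in (11). Young's convolution inequality gives the second. ∎

Fix $\rho\in(\lambda,1)$, so that $(T+1)\lambda^T\lesssim\rho^T$.

### B. Proof of Theorem 3.1

*(i) The learned model.* Let $W$ contain the process noise of the experiments, and put $\Delta=W\bar U^\dagger$. Lemma A.1, with $a=w$ and $b=(x(0),u)$, gives $\bar U\bar U^\dagger=I$ and $\|\Delta\|\lesssim\varepsilon$.

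For any $\xi=(x(0),u)$, the vector $x=M\xi$ combines the experiments with coefficients $\bar U^\dagger\xi$. It is therefore the trajectory of (1) with initial state $x(0)$, input $u$, and disturbance $w=\Delta\xi$. Moreover, $\xi^\top P\xi=J(x,u)$.

*(ii) The learned optimum.* Put $r(t)=u(t)-K_tx(t)$ and $\theta=(x(0),r)$, a linear function of $\xi$. Then

$$x(t+1)=(A+BK_t)x(t)+Br(t)+w(t),\qquad u(t)=K_tx(t)+r(t).\tag{12}$$

Let $(x^\circ,u^\circ)$ solve (12) with the same $\theta$ and with $w=0$. By (11),

$$\|(x^\circ,u^\circ)\|\lesssim\|\theta\|,\qquad\|(x,u)-(x^\circ,u^\circ)\|\lesssim\|w\|\lesssim\varepsilon\|(x,u)\|.$$

For small $\varepsilon$, it follows that $\|\xi\|\le\|(x,u)\|\lesssim\|\theta\|$. Hence $\xi\mapsto\theta$ is injective, and so is a change of coordinates on $\mathbb R^{n+mT}$. It also follows that $|J(x,u)-J(x^\circ,u^\circ)|\lesssim\varepsilon\|\theta\|^2$. Applying (4) to $(x^\circ,u^\circ)$ yields

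$$\xi^\top P\xi=\theta^\top(D+E)\theta,\qquad D=\operatorname{blkdiag}(S_0,D_0,\dots,D_{T-1}),$$

with $E$ symmetric, $\|E\|\lesssim\varepsilon$, and $\|D^{-1}\|\lesssim1$. Thus $P\succ0$ for small $\varepsilon$.

By the minimum-norm property of the pseudo-inverse, (8) is the pair $(u,x)$ that minimizes $\xi^\top P\xi$ subject to $x(0)=x_0$. From now on, consider this pair. Stationarity in $r$ reads $(HDH^\top)r=-HE\theta$, so $\|r\|\lesssim\varepsilon(\|x_0\|+\|r\|)$. For small $\varepsilon$, therefore,

$$\|r\|\lesssim\varepsilon,\qquad\|w\|\lesssim\varepsilon\|\theta\|\lesssim\varepsilon.\tag{13}$$

*(iii) The residual.* By (11)–(13), $x$ is the sum of a free response of size $\lesssim\lambda^t$ at time $t$ and a forced response of total norm $\lesssim\varepsilon$. Since $\|K_t-K\|\lesssim\lambda^{T-t}$, the residual

$$e(t)=u(t)-Kx(t)=r(t)+(K_t-K)x(t)$$

satisfies $\|e\|\lesssim\varepsilon+\sqrt T\lambda^T\lesssim\gamma$. Next, $x-x^*$ is the response of $A+BK$, from rest, to $Be+w$. So $\|x-x^*\|\lesssim\gamma$ by (11). Bounding spectral norms by Frobenius norms, we obtain $\|u_{\rm m}-Kx_{\rm m}\|\lesssim\gamma$ and $\kappa\lesssim\gamma$.

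If $\kappa<1$, the triangle inequality gives $\sigma_{\min}(x_{\rm m})\ge\sigma_{\min}(x_{\rm m}^*)(1-\kappa)>0$. By (3),

$$\|K^{\rm D}-K\|=\|(u_{\rm m}-Kx_{\rm m})x_{\rm m}^\dagger\|\lesssim\frac{\gamma}{\sigma_{\min}(x^*_{\rm m})(1-\kappa)}.\qquad\blacksquare$$

### C. Proof of Theorem 3.2

From (5), $q(t+1)=A(I-G_tC)q(t)+AG_ty(t)+Bu(t)$. Hence (11) gives, for every record,

$$\|(\nu(0),\dots,\nu(t))\|\lesssim\|z_t\|,\qquad\|L_t\|\lesssim1.\tag{14}$$

Let $\Lambda$ be the square matrix that replaces the outputs in $z_t$ by the innovations. Then $\|\Lambda\|\lesssim1$ by (14). In the experiments, $\operatorname{Cov}(\Lambda z_t)$ is block diagonal, and each block equals $\Sigma_u$ or is at least $R_v$. Thus $\operatorname{Cov}(z_t)\succ0$ and

$$\|\operatorname{Cov}(z_t)^{-1}\|=\|\Lambda^\top\operatorname{Cov}(\Lambda z_t)^{-1}\Lambda\|\lesssim1.$$

Take $a=x(t)-L_tz_t$ and $b=z_t$ in Lemma A.1. Since $\|\operatorname{Cov}(a)\|\le\|\Sigma_t\|\lesssim1$, identity (3) gives $\|L^{\rm D}_t-L_t\|=\|\mathbf a\mathbf b^\dagger\|\lesssim\varepsilon$ for all $t\le T$. ∎

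### D. Proof of Theorem 3.3

Enlarge $c$ so that $T\ge2n$ and $\kappa\le1/2$. Theorems 3.1 and 3.2, together with (14), give

$$\|K^{\rm D}L^{\rm D}_t-KL_t\|\lesssim\gamma,\qquad0\le t\le T.\tag{15}$$

*(i) An LQG record with the same innovations.* Let $\mathcal Z$ be the linear space of records $z=z_T$ that obey (9) for $t<T$. Fix $z\in\mathcal Z$, define $u(T)$ by (9), and run the true filter (5) on $z$. With $e(t)=u(t)-Kx_{\rm KF}(t)$, we have

$$\begin{aligned}q(t+1)&=(A+BK)\big(q(t)+G_t\nu(t)\big)+Be(t),\\ u(t)&=K\big(q(t)+G_t\nu(t)\big)+e(t),\\ y(t)&=Cq(t)+\nu(t).\end{aligned}\tag{16}$$

Here $\|\nu(t)\|\lesssim\|z\|$ by (14), and $\|e(t)\|\lesssim\gamma\|z\|$ by (15).

Define $(q^*,u^*,y^*)$ by (16) with $q^*(0)=0$, the same $\nu$, $G$ in place of $G_t$, and $e=0$. This is an LQG record, which we denote by $z^*$. The difference $q-q^*$ is the response of $A+BK$, from rest, to a forcing of size $\lesssim(\lambda^t+\gamma)\|z\|$ at time $t$. By (11),

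$$\|q(t)-q^*(t)\|\lesssim(t\lambda^t+\gamma)\|z\|.$$

Substituting into the last two lines of (16) for $T-n\le t\le T$ gives

$$\|u(T)-u^*(T)\|+\|\Pi z-\Pi z^*\|\lesssim\gamma\|z\|.\tag{17}$$

*(ii) The residual.* By (6), $u^*(T)=K_{\rm LQG}\Pi z^*$. Therefore (17) implies

$$\|(K^{\rm D}L^{\rm D}_T-K_{\rm LQG}\Pi)z\|\lesssim\gamma\|z\|\qquad\text{for all }z\in\mathcal Z.$$

The range of $c_4=ZZ_n^\dagger$ lies in $\mathcal Z$, so

$$\|K^{\rm D}_{\rm LQG}-K_{\rm LQG}Z_nZ_n^\dagger\|\lesssim\gamma\|c_4\|.\tag{18}$$

In case (a), $Z_nZ_n^\dagger=I$ and (18) is (10). This proves the theorem of [1].

*(iii) The additional case (b).* Let $\mathcal V$ be the set of all windows of LQG records. The window in (6) is a fixed linear function of $x_{\rm KF}(t)$ and the next $n$ innovations. The estimate $x_{\rm KF}(t)$ lies in the reachable subspace of $(A+BK,G)$, every point of which can be reached from rest in $n$ steps. Hence $\mathcal V$ is the range of a fixed linear map of $2n$ consecutive innovations. In particular, each $a\in\mathcal V$ equals $\Pi z^*$ for an LQG record with $\nu(t)=0$ for $t\le T-2n$ and $\|\nu\|\lesssim\|a\|$.

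Generate $z\in\mathcal Z$ from these innovations, using (5), (9), and $y(t)=Cq(t)+\nu(t)$. This takes $2n$ steps from rest with bounded gains, so $\|z\|\lesssim\|a\|$. By (17), $\operatorname{dist}(a,\Pi\mathcal Z)\lesssim\gamma\|a\|$.

Conditionally on the offline data, the columns of $Z_n$ are i.i.d. Gaussian. Their support is $\Pi\mathcal Z$, because $R_v\succ0$ and the outputs determine a record in $\mathcal Z$. There are at least $n(m+p)\ge\dim\Pi\mathcal Z$ columns, so almost surely $Z_nZ_n^\dagger$ is the orthogonal projector onto $\Pi\mathcal Z$.

Equation (6) constrains a gain only on $\mathcal V$, so the least-norm solution has its rows in $\mathcal V$. Applying the distance bound to each row gives

$$\|K_{\rm LQG}(I-Z_nZ_n^\dagger)\|\lesssim\gamma.$$

Since $\|c_4\|\ge\|\Pi c_4\|=\|Z_nZ_n^\dagger\|=1$, adding this to (18) proves (10). ∎
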